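# A Short Proof of the Hypercube Theorem for BICM at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agrell and Alvarado showed that bit-interleaved coded modulation (BICM) with equally likely symbols reaches the Shannon limit $-1.59$ dB at low signal-to-noise ratio (SNR) if and only if the labeled input alphabet is a linear projection of a hypercube. A short, self-contained proof is presented, which uses neither a quoted expansion of the mutual information nor a transform. Jensen's inequality bounds the entropy of a Gaussian mixture from both sides. Completing a square then identifies the relative loss in low-SNR slope with the relative squared error of the best linear fit of the symbols to their labels. The proof covers all dimensions and labelings, with Gaussian noise and with fading known at the receiver. The fading coefficients need only a common, finite, nonzero second moment, so the tail condition of the original proof is removed. The same argument gives the known extension to independent bits with probabilities strictly between zero and one. For equally likely, distinct symbols, a labeling that reaches the limit is shown to be unique up to permuting and inverting bits.

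## I. Introduction

Bit-interleaved coded modulation (BICM), introduced by Zehavi [1] and analyzed by Caire *et al.* [2], lets a binary code drive a nonbinary modulator. Its receiver treats the bits of a symbol separately, which may cost energy even at vanishing rates. Martinez *et al.* [3] computed this cost and found that Gray-labeled pulse amplitude modulation (PAM) with more than two points misses the Shannon limit (SL). Stierstorfer and Fischer [4] showed that the natural binary code (NBC) attains it. Agrell and Alvarado called a constellation that attains the SL *first-order optimal* (FOO) and settled the general question [5, Th. 12]: for equally likely symbols, the FOO constellations are exactly the linear projections of a hypercube.

The proof in [5] has an analytic and an algebraic part. The analytic part writes the BICM capacity as a difference of mutual informations and applies a second-order expansion by Prelov and Verdú [6], which requires a tail condition on the fading. The algebraic part rewrites the resulting slope, reorders the alphabet to fit the NBC, and applies the Hadamard transform, following the source-coding analysis in [7]. Nonuniform bits were later handled by a second transform [8]. Recently, Zeitz *et al.* [9, Sec. IV-C] gave an alternative derivation of the hypercube condition that does not use the special structure of the label matrix. They consider zero-mean inputs and a one-bit quantized channel, and they too obtain the slope from a quoted low-SNR expansion.

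In this paper, the theorem is proved directly from the definition of the BICM capacity. The main simplification is in the analytic part, where the quoted expansion is replaced by a nonasymptotic inequality with a proof of a few lines (Lemma 1). This one inequality provides the slope, the remainder term, and the dominating function needed to average over the fading. The algebraic part is reduced to one identity. Lemma 1 and Theorems 2 and 3 form the whole proof.

The individual ingredients are classical. The first-order term in Lemma 1 is known, also for unbounded inputs; see [10, Th. 4] and [11, Lemma 1], which likewise compare the output with a Gaussian reference. Computing the second moment of a likelihood ratio with two independent copies of the signal is the method of Ingster and Suslina [12]. Wu and Verdú [13] bounded the non-Gaussianness of a constellation in noise by a chi-square divergence, and the chord bound below is Hoeffding's [14]. The algebraic step is the equality case of Bessel's inequality, and in view of [9] we claim no priority for avoiding the Hadamard transform. Our contribution is the short, complete argument that these tools give when combined.

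## II. Preliminaries

### A. Notation Convention

Vectors are rows and are set in boldface, and matrices are set in blackboard bold. We write $\langle\cdot,\cdot\rangle$ for the inner product, $\circ$ for the element-wise product, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a random vector, $\operatorname{var}(\boldsymbol U)\triangleq \mathrm E\|\boldsymbol U-\mathrm E\boldsymbol U\|^2$. The mutual information $I$ and the differential entropy $\mathsf h$ are in nats, while the BICM capacity is in bits.

### B. Constellations and Binary Labelings

Let $m,N\ge1$ and $M=2^m$. An *input alphabet* is a nonzero real $M\times N$ matrix $\mathbb X$ with rows $\boldsymbol x_0,\ldots,\boldsymbol x_{M-1}$. The rows need not be distinct or have zero mean. Their diameter is $d\triangleq\max_{i,j}\|\boldsymbol x_i-\boldsymbol x_j\|$.

A *labeling* $\mathbb L=[c_{i,k}]$ is an $M\times m$ matrix that contains every binary word of length $m$ as a row. As in [5], $\mathbb Q=\mathbb Q(\mathbb L)$ has the entries $q_{i,k}\triangleq(-1)^{c_{i,m-1-k}}$ for $k=0,\ldots,m-1$. Its rows are the vertices of the hypercube $\{\pm1\}^m$.

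Except in Sec. IV-B, the transmitted index $i$ is uniformly distributed, and we call $\Omega=[\mathbb X,\mathbb L]$ a *constellation*. The transmitted symbol is $\boldsymbol X=\boldsymbol x_i$, and its bits are represented by the signs $S_k=q_{i,k}$. These are independent and equiprobable, so

$$
\mathrm E[S_k]=0,\qquad \mathrm E[S_k^2]=1,\qquad \mathrm E[S_kS_l]=0\quad(k\ne l). \tag{1}
$$

The symbol energy and the bit–symbol correlations are

$$
E_{\rm s}\triangleq\mathrm E\|\boldsymbol X\|^2,\qquad \boldsymbol a_k\triangleq\mathrm E[S_k\boldsymbol X].
$$

### C. System Model

The channel output is

$$
\boldsymbol Y=\boldsymbol H\circ\boldsymbol X+\boldsymbol Z,
$$

where $\boldsymbol Z$ has independent zero-mean Gaussian entries of variance $N_0/2$. The index, $\boldsymbol H$, and $\boldsymbol Z$ are independent, and the receiver knows $\boldsymbol H$. The entries of $\boldsymbol H$ are real and may be dependent. We assume only that

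$$
\mathrm E[H_n^2]=\gamma\in(0,\infty),\qquad n=0,\ldots,N-1. \tag{2}
$$

The nonfading channel corresponds to $\boldsymbol H=[1,\ldots,1]$.

With $\mathsf{SNR}\triangleq\gamma E_{\rm s}/N_0$, the *BICM capacity* and its slope are

$$
\mathsf I^{\rm BI}_\Omega\triangleq\log_2\mathrm e\,\sum_{k=0}^{m-1}I(S_k;\boldsymbol Y|\boldsymbol H),
\qquad
\alpha_\Omega^{\rm BI}\triangleq\lim_{N_0\to\infty}\frac{\mathsf I^{\rm BI}_\Omega}{\mathsf{SNR}}.
$$

The existence of the limit is part of Theorem 2. The constellation is *FOO* if $\alpha^{\rm BI}_\Omega=\log_2\mathrm e$. This means that the received energy per bit, divided by $N_0$, tends to $\ln2$, which is the SL.

## III. BICM for Asymptotically Low Rates

### A. The Entropy of a Gaussian Mixture

**Lemma 1 (Two-sided entropy bound):** Let $\boldsymbol U$ take finitely many values in $\mathbb R^N$, with $\|\boldsymbol U-\mathrm E\boldsymbol U\|\le r$, and let $\boldsymbol W$ be an independent standard Gaussian vector. Then

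$$
\mathsf h(\boldsymbol U+\boldsymbol W)=\mathsf h(\boldsymbol W)+\tfrac12\operatorname{var}(\boldsymbol U)-\delta,
\qquad 0\le\delta\le\ln\cosh(r^2). \tag{3}
$$

*Proof:* After a translation, $\mathrm E\boldsymbol U=\boldsymbol 0$, and we may assume $r>0$. Let $\varphi$ be the density of $\boldsymbol W$ and let $\boldsymbol U'$ be an independent copy of $\boldsymbol U$. The density of $\boldsymbol T=\boldsymbol U+\boldsymbol W$ is $\varphi\Lambda$, where

$$
\Lambda(\boldsymbol t)=\mathrm E\exp\bigl(\langle\boldsymbol t,\boldsymbol U'\rangle-\tfrac12\|\boldsymbol U'\|^2\bigr).
$$

Since $-\ln\varphi(\boldsymbol t)$ is a constant plus $\frac12\|\boldsymbol t\|^2$, and $\mathrm E\|\boldsymbol T\|^2=\mathrm E\|\boldsymbol W\|^2+\operatorname{var}(\boldsymbol U)$, the equality in (3) holds with $\delta=\mathrm E\ln\Lambda(\boldsymbol T)$. Jensen's inequality, used twice, gives

$$
-\ln\mathrm E[1/\Lambda(\boldsymbol T)]\;\le\;\delta\;\le\;\ln\mathrm E[\Lambda(\boldsymbol T)].
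$$

On the left, $\mathrm E[1/\Lambda(\boldsymbol T)]=\int\varphi=1$. On the right, $\mathrm E\,\mathrm e^{\langle\boldsymbol W,\boldsymbol u\rangle}=\mathrm e^{\|\boldsymbol u\|^2/2}$ gives $\mathrm E[\Lambda(\boldsymbol T)]=\mathrm E\,\mathrm e^{A}$ with $A=\langle\boldsymbol U,\boldsymbol U'\rangle$. Because $|A|\le r^2$ and the exponential lies below its chord,

$$
\mathrm e^{A}\le\cosh(r^2)+A\,\frac{\sinh(r^2)}{r^2}.
$$

Finally, $\mathrm EA=\|\mathrm E\boldsymbol U\|^2=0$, so $\mathrm E\,\mathrm e^A\le\cosh(r^2)$. ∎

### B. The Slope of the BICM Capacity

**Theorem 2 (Slope and remainder):** Under (2), for every constellation, every $k$, and every $N_0>0$,

$$
\left|I(S_k;\boldsymbol Y|\boldsymbol H)-\frac{\|\boldsymbol a_k\|^2}{E_{\rm s}}\,\mathsf{SNR}\right|
\le\mathrm E\ln\cosh\frac{2d^2\|\boldsymbol H\|^2}{N_0}. \tag{4}
$$

The right-hand side is $o(\mathsf{SNR})$ as $N_0\to\infty$, and it is $O(\mathsf{SNR}^2)$ if $\mathrm E\|\boldsymbol H\|^4<\infty$. In particular,

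$$
\alpha^{\rm BI}_\Omega=\frac{\log_2\mathrm e}{E_{\rm s}}\sum_{k=0}^{m-1}\|\boldsymbol a_k\|^2. \tag{5}
$$

*Proof:* Fix $\boldsymbol H=\boldsymbol h$ and scale the output into $\boldsymbol U+\boldsymbol W$, where $\boldsymbol U=\sqrt{2/N_0}\;\boldsymbol h\circ\boldsymbol X$ and $\boldsymbol W$ is standard Gaussian. Any two values of $\boldsymbol U$ are within $r=\sqrt{2/N_0}\,\|\boldsymbol h\|d$ of each other. Hence Lemma 1 applies with this $r$ to $\boldsymbol U$, and also to $\boldsymbol U$ conditioned on either value of $S_k$. By the law of total variance,

$$
\begin{aligned}
I(S_k;\boldsymbol Y|\boldsymbol H=\boldsymbol h)
&=\mathsf h(\boldsymbol U+\boldsymbol W)-\mathsf h(\boldsymbol U+\boldsymbol W|S_k)\\
&=\tfrac12\operatorname{var}\bigl(\mathrm E[\boldsymbol U|S_k]\bigr)+\varepsilon,
\end{aligned} \tag{6}
$$

where $\varepsilon$ is the difference of two numbers in $[0,\ln\cosh(r^2)]$.

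Every function of the two-valued variable $S_k$ is affine, and (1) identifies the coefficients in

$$
\mathrm E[\boldsymbol X|S_k]=\mathrm E\boldsymbol X+S_k\boldsymbol a_k .
$$

The variance term in (6) is therefore $\|\boldsymbol h\circ\boldsymbol a_k\|^2/N_0$. By (2), its average over $\boldsymbol H$ is $\gamma\|\boldsymbol a_k\|^2/N_0$, which proves (4).

Since $\ln\cosh t\le\min\{t,t^2/2\}$ for $t\ge0$, the right-hand side of (4) is at most

$$
\frac1{N_0}\,\mathrm E\min\left\{2d^2\|\boldsymbol H\|^2,\ \frac{2d^4\|\boldsymbol H\|^4}{N_0}\right\}.
$$

This expectation tends to zero by dominated convergence, and it is $O(1/N_0)$ if $\mathrm E\|\boldsymbol H\|^4<\infty$. ∎

The tail condition in [5] makes all moments of $\boldsymbol H$ finite. Under the assumptions made there, we thus recover the full expansion $\mathsf I^{\rm BI}_\Omega=\alpha^{\rm BI}_\Omega\mathsf{SNR}+O(\mathsf{SNR}^2)$.

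## IV. First-Order Optimal Constellations

### A. The Hypercube Theorem

The last statement of the next theorem is [5, Th. 12].

**Theorem 3 (Hypercube theorem):** Under (2), every constellation $\Omega=[\mathbb X,\mathbb L]$ with equally likely symbols satisfies

$$
\frac{\alpha^{\rm BI}_\Omega}{\log_2\mathrm e}
=1-\min_{\mathbb V\in\mathbb R^{m\times N}}\frac{\|\mathbb X-\mathbb Q(\mathbb L)\mathbb V\|^2}{\|\mathbb X\|^2}. \tag{7}
$$

Hence $\Omega$ is FOO if and only if $\mathbb X=\mathbb Q(\mathbb L)\mathbb V$ for some $m\times N$ matrix $\mathbb V$.

*Proof:* For any $\mathbb V$ with rows $\boldsymbol v_0,\ldots,\boldsymbol v_{m-1}$, expanding the square and using (1) yields

$$
\mathrm E\Bigl\|\boldsymbol X-\sum_kS_k\boldsymbol v_k\Bigr\|^2
=E_{\rm s}-\sum_k\|\boldsymbol a_k\|^2+\sum_k\|\boldsymbol v_k-\boldsymbol a_k\|^2. \tag{8}
$$

The minimum is attained at $\boldsymbol v_k=\boldsymbol a_k$, and by (5) it equals $E_{\rm s}(1-\alpha^{\rm BI}_\Omega/\log_2\mathrm e)$. The left-hand side of (8) is $\|\mathbb X-\mathbb Q\mathbb V\|^2/M$, and $E_{\rm s}=\|\mathbb X\|^2/M$. This gives (7), in which the minimum is zero exactly when $\mathbb X=\mathbb Q\mathbb V$ has a solution. ∎

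Thus, to first order, BICM uses the part of the signal that is linear in the bits and wastes the energy of the rest.

*Example 1 (Gray-labeled 4-PAM):* Let $\mathbb X=[-3,-1,1,3]^{\rm T}$ carry the labels $00,01,11,10$. Then $a_0=0$ and $a_1=-2$, so the best linear fit is $[-2,-2,2,2]^{\rm T}$. Its relative squared error is $4/20$. Hence $\alpha^{\rm BI}_\Omega=0.8\log_2\mathrm e$, in agreement with [3, Th. 3].

### B. Probabilistic Shaping

The main result of [8] follows from the same argument.

**Corollary 4 (Nonuniform bits):** Assume (2), and let the bits be independent, each equal to zero with a probability strictly between $0$ and $1$. The resulting system is FOO if and only if $\mathrm E\boldsymbol X=\boldsymbol 0$ and there are vectors $\boldsymbol b,\boldsymbol v_0,\ldots,\boldsymbol v_{m-1}$ such that $\boldsymbol x_i=\boldsymbol b+\sum_kq_{i,k}\boldsymbol v_k$ for all $i$.

*Proof:* Shift and scale each $S_k$ to zero mean and unit variance, and define $\boldsymbol a_k$ with the new variables. This leaves the mutual informations unchanged and restores (1). The proofs of (5) and (8) use only (1) and the fact that $S_k$ is two-valued. The system is therefore FOO if and only if $\boldsymbol X$ is almost surely a linear function of the standardized bits, that is, a zero-mean affine function of the original signs. Every label has positive probability, so this is the stated condition. ∎

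### C. Labelings for PAM, QAM, and PSK

We return to equally likely symbols and keep assumption (2). The results in [5, Sec. V-B] on PAM and quadrature amplitude modulation (QAM) turn out to be instances of one uniqueness property. Call two labelings *equivalent* if one is obtained from the other by permuting and inverting bit positions. Equivalent labelings have the same BICM capacity.

**Theorem 5 (Uniqueness of the labeling):** If the rows of $\mathbb X$ are distinct, then all labelings that make it FOO are equivalent.

*Proof:* See the Appendix. ∎

**Corollary 6 (PAM and QAM):** Equally spaced, zero-mean PAM, and rectangular QAM formed from two such alphabets, are FOO exactly for the labelings equivalent to the NBC.

*Proof:* The NBC labels each index $i$ by its binary digits, so $q_{i,k}=(-1)^{b_k(i)}$, where $i=\sum_k2^kb_k(i)$. The PAM points are

$$
x_i=2i-(M-1)=-\sum_k2^kq_{i,k},
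$$

so the NBC is FOO by Theorem 3. For QAM, the NBC concatenates the NBC labels of the two coordinates, and the same formula applies to each coordinate. Theorem 5 excludes all inequivalent labelings. ∎

**Corollary 7 (Constant energy):** An FOO constellation with $M$ distinct points of equal energy in $\mathbb R^N$ has $M\le2^N$. In particular, $M$-ary phase shift keying (PSK) is never FOO for $M>4$.

*Proof:* By Theorem 3, $\boldsymbol X=\sum_kS_k\boldsymbol v_k$. Since $\|\boldsymbol X\|^2$ is constant and the signs are independent,

$$
0=\mathrm E\bigl[S_kS_l\|\boldsymbol X\|^2\bigr]=2\langle\boldsymbol v_k,\boldsymbol v_l\rangle,\qquad k\ne l.
$$

The $\boldsymbol v_k$ are nonzero because the points are distinct. They are thus $m$ nonzero orthogonal vectors, and $m\le N$. ∎

## V. Conclusions

The hypercube theorem for BICM was derived from Jensen's inequality and a least-squares identity. With the fading known at the receiver, a common finite nonzero second moment of its coefficients is sufficient, and independent nonuniform bits require only a normalization. The analysis is of first order. The bound (4) limits the size of the second-order term when the fading has a finite fourth moment, but it does not determine that term.

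## Appendix: Proof of Theorem 5

We use the familiar greedy recovery of positive numbers from their subset sums. Order $\mathbb R^N$ lexicographically, which is a total order compatible with addition.

For an FOO labeling, Theorem 3 gives $\mathbb X=\mathbb Q\mathbb V$, and no row of $\mathbb V$ is zero because the points are distinct. Inverting a bit negates a row of $\mathbb V$, and permuting the bits permutes its rows. After passing to an equivalent labeling, we therefore have $\boldsymbol 0<\boldsymbol v_0\le\cdots\le\boldsymbol v_{m-1}$. The alphabet then consists of the distinct points

$$
\boldsymbol x_{\min}+2\sum_{k\in\mathcal K}\boldsymbol v_k,\qquad\mathcal K\subseteq\{0,\ldots,m-1\},
$$

where $\boldsymbol x_{\min}=-\sum_k\boldsymbol v_k$ is its smallest point.

Let $0\le j<m$, and suppose that the alphabet determines $\boldsymbol v_0,\ldots,\boldsymbol v_{j-1}$. Delete the points with $\mathcal K\subseteq\{0,\ldots,j-1\}$. For each remaining point, $\mathcal K$ contains some $k\ge j$, so the smallest remaining point is $\boldsymbol x_{\min}+2\boldsymbol v_j$. By induction, the alphabet determines $\mathbb V$.

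The $M$ sums $\pm\boldsymbol v_0\pm\cdots\pm\boldsymbol v_{m-1}$ are distinct, so each $\boldsymbol x_i$ determines its row of $\mathbb Q$. All FOO labelings are thus equivalent to the same one. ∎
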